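# Packing Connected Subgraphs: A Menger Theorem for Graphs without Odd Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-separator formulations model connectivity by requiring that every separator between two terminals is hit. For two terminals, Menger's theorem shows that this description loses nothing: if all separators have capacity at least $k$, then $k$ paths can be packed. For three or more terminals the corresponding statement about Steiner trees is false.

This article identifies the only obstruction, which we call an odd ring. For all terminal sets and all integer capacities on the non-terminals, the maximum number of Steiner trees equals the minimum capacity of a separator if and only if the graph has no odd ring. The version for a fixed terminal set generalizes both Menger's theorem and Berge's theorem on disjoint transversals of balanced hypergraphs. For unit capacities, a polynomial algorithm finds an optimal packing or an odd ring.

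For graphs without odd rings we also give a min–max formula for the least number of connected sets that sum to a given integer vector. Hence the connected subgraph polytope of these graphs has the integer decomposition property and is described by the arborescence formulation. Among graphs with no ring of order three, they are exactly the graphs for which that formulation is exact.

## 1 Introduction

Many optimization problems ask for a set of vertices that induces a connected subgraph. Examples are the maximum-weight connected subgraph problem (MWCSP) and the node-weighted Steiner tree problem. Their integer programming models enforce connectivity either by node separators, see e.g. Fischetti et al. [2017], Wang et al. [2017], or by arborescences. Rehfeldt et al. [2020] compare the two approaches. They show that separator models can be strictly weaker, and that the arborescence model describes the connected subgraph polytope of every graph with independence number at most three. They trace the weakness of separators to the fact that flows to different terminals may each exist and still fail to fit together.

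This article determines when such flows do fit together, and in the strongest sense. Suppose that each terminal can be reached from a root by $k$ disjoint paths. When can all terminals be reached by $k$ trees that share only terminals?

This is the problem of packing element-disjoint Steiner trees, which goes back to Hind and Oellermann [1996]. In general graphs one can guarantee $\Omega(k/\log|T|)$ trees for a terminal set $T$, and no more, see Cheriyan and Salavatipour [2007]. In planar graphs $\Omega(k)$ trees exist, see Aazami et al. [2012], Chekuri and Korula [2014]. However, deciding whether there are two trees is $\mathcal{NP}$-hard even in the planar case, see Aazami et al. [2012].

Two classical theorems give all $k$ trees. One is Menger's theorem, for two terminals. The other is the theorem of Berge [1972, 1980] that a balanced hypergraph whose edges have size at least $k$ has $k$ disjoint transversals. It covers a class of instances in which the non-terminals form a clique.

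Related polyhedral results concern the connected subgraph polytope. Complete descriptions in the node variables are given by Korte et al. [1991] for trees and by Wang et al. [2017] for graphs with independence number at most two. Moura et al. [2025] generalize the inequalities of both descriptions.

### 1.1 Contribution

The first, and main, part of this article proves that $k$ Steiner trees can be packed whenever all separators have capacity at least $k$, provided that the terminals support no odd ring (Theorem 7). This hypothesis is necessary if the conclusion is to hold for all induced subgraphs and all integer capacities. Under the same hypothesis we prove more: there are $k$ rooted connected subgraphs that serve every terminal as often as its own connectivity to the root allows (Theorem 6).

The second part removes the root. For graphs without odd rings, a formula in terms of tree decompositions gives the least number of connected sets that sum to a given integer vector (Theorem 10). The class includes all AT-free, distance-hereditary, and strongly chordal graphs. Exactness of the rooted separator formulation and of the arborescence formulation on this class follows by scaling. We also show that the arborescence formulation is not exact if the shortest odd ring has order at least five (Theorem 12).

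Three ideas in the proofs are borrowed. Deleting a non-cut vertex of a graph of two-element constraints, and recoloring two classes at a time, come from Berge's arguments for balanced hypergraphs. Splitting an instance along a minimum cut follows Gomory and Hu [1961]. The additional difficulty here is to keep every color class connected.

### 1.2 Definitions and notation

Graphs $G=(V,E)$ are finite, simple, and undirected, and $n:=|V|$. For $U\subseteq V$, let $E[U]$ be the set of edges inside $U$. Let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$, and put $N[U]:=U\cup N(U)$. A *connected set* is a non-empty vertex set that induces a connected subgraph. Two sets are *anticomplete* if they are disjoint and no edge joins them. We write $x(U):=\sum_{v\in U}x(v)$. Families of sets may contain repetitions.

Let $T\subseteq V$ be a non-empty set of *terminals*, and put $W:=V\setminus T$. A *separator* is a set $C\subseteq W$ such that two terminals lie in different components of $G-C$. We will often use the following fact:

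$$N(U)=C\quad\text{if $C$ is an inclusion-minimal separator and $U$ is a component of $G-C$ that meets $T$.}\tag{1}$$

Indeed, $N(U)\subseteq C$ is itself a separator.

Given capacities $c\in\mathbb Z_{\ge0}^W$ and terminals $t,u$, let $\kappa(t,u)$ be the minimum of $c(C)$ over all $C\subseteq W$ that separate $t$ from $u$. If there is no such set, then $\kappa(t,u):=\infty$. Any three terminals satisfy

$$\kappa(t,u)\ge\min\{\kappa(t,r),\kappa(r,u)\}.\tag{2}$$

A family of sets *respects* $c$ if each $v\in W$ lies in at most $c(v)$ of its members. Terminals and edges are uncapacitated. A *Steiner tree* is a tree that contains $T$, and we identify it with its vertex set. If $T$ is independent and $c\equiv1$, then the families of Steiner trees that respect $c$ are the element-disjoint ones.

### 1.3 Preliminaries: Rings and disjoint paths

**Rings**

A *ring of order* $\ell\ge3$ consists of distinct vertices $s_1,\dots,s_\ell$, the *joints*, and pairwise anticomplete connected sets $L_1,\dots,L_\ell$, the *links*. The links contain no joint and satisfy

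$$N(L_i)\cap\{s_1,\dots,s_\ell\}=\{s_i,s_{i+1}\}\qquad\text{for all } i,$$

where $s_{\ell+1}:=s_1$. Edges between joints are unrestricted. The ring is *odd* if $\ell$ is odd. It is a *$T$-ring* if no joint is a terminal and every link contains a terminal.

For example, an induced cycle of length at least six contains a ring of order three. If $|T|\le2$, there is no $T$-ring. If $W$ is a clique and $T$ is independent, then all links of a $T$-ring are single terminals. In this case there is no odd $T$-ring exactly if the hypergraph $\{N(t)\mid t\in T\}$ is balanced.

**Lemma 1.** *Let $H$ be the subgraph induced by an odd ring of order $\ell$. Deleting one joint leaves $H$ connected. Every connected set of $H$ that meets all links contains at least $(\ell+1)/2$ joints.*

*Proof.* The first statement is clear. A connected set that meets all links contains $s_i$ or $s_{i+1}$ for every $i$. □

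**Lemma 2.** *None of the following operations creates an odd $T$-ring:*

1. *deleting a vertex, which may be a terminal;*
2. *contracting a connected set that meets $T$ into one terminal;*
3. *replacing a vertex of $W$ by pairwise non-adjacent copies.*

*Proof.* The first case is clear. In the second case the new terminal is not a joint, so it can be expanded again.

For the third case, consider a non-terminal vertex of a $T$-ring. If it lies in $L_i$, then $L_i$ is the one link in which it has neighbors. If it is $s_i$, then it has neighbors in exactly the links $L_{i-1}$ and $L_i$. Thus two copies of one vertex can occur in the ring only within the same link. Identifying the copies gives a $T$-ring of the same order. □

Every ring contains a *reduced* ring with the same joints: replace $L_i$ by the interior of a shortest $s_i$–$s_{i+1}$ path with non-empty interior in $L_i$. A reduced ring induces a cycle whose only chords join two joints.

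**Proposition 3.** *AT-free, distance-hereditary, and strongly chordal graphs have no ring.*

*Proof.* Let $H$ be induced by a reduced ring. Vertices from three different links form an asteroidal triple, so $H$ is not AT-free.

The graph $H$ has minimum degree at least two. A joint has no twin in $H$, because it is the only vertex adjacent or equal to both of its neighbors on the cycle. Two link vertices are not twins, because the cycle has length at least six. By Bandelt and Mulder [1986], $H$ is not distance-hereditary.

Finally, the two cycle neighbors of any vertex have incomparable closed neighborhoods. Thus $H$ has no simple vertex, and it is not strongly chordal by Farber [1983]. All three classes are closed under taking induced subgraphs. □

**Disjoint paths**

For vertex sets $K$ and $Z$, a *$K$–$Z$ path* starts in $K$ and meets $Z$ exactly in its last vertex, its *end*. We use the following augmenting form of Menger's theorem, see Perfect [1968].

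**(M)** If there are $m+1$ disjoint $K$–$Z$ paths, then for any $m$ disjoint $K$–$Z$ paths there are $m+1$ disjoint $K$–$Z$ paths whose ends include the $m$ given ends.

## 2 Packings of rooted connected subgraphs

This section first shows how to find two Steiner trees. The general packing problem is then reduced to this case.

### 2.1 Two Steiner trees

Call a coloring $\varphi:W\to\{1,2\}$ *good* if no separator is monochromatic. Equivalently, for both colors $i$ all terminals lie in one component of $G[T\cup\varphi^{-1}(i)]$.

**Lemma 4.** *If $G$ has no odd $T$-ring and every separator has at least two vertices, then there is a good coloring.*

*Proof.* We use induction on $n$. By Lemma 2, none of the smaller instances below has an odd $T$-ring. Contracting a connected set that meets $T$ creates no new separator, so we may assume that $T$ is independent. By Menger's theorem we may assume that $|T|\ge3$.

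*Step 1: Vertices in no small separator.* Suppose that $v\in W$ lies in no separator of size two. Then all separators of $G-v$ have at least two vertices. A good coloring of $G-v$ remains good if $v$ is colored arbitrarily. So assume that every vertex of $W$ lies in a separator of size two.

*Step 2: Splitting.* Let $C=\{a,b\}$ be a separator. Suppose that a component $U$ of $G-C$ meets $T$ and satisfies $|U|\ge2$ and $|V\setminus(U\cup C)|\ge2$. Let $A$ be another component that meets $T$. By (1), $N(A)=N(U)=C$. Obtain $G_1$ from $G$ by contracting $U$, and $G_2$ from $G[U\cup C\cup A]$ by contracting $A$.

Both graphs are smaller than $G$, and their separators have at least two vertices. For $G_2$, note that a path of $G$ from $U$ to $A$ first leaves $U$ at $a$ or $b$, and both are adjacent to the contracted terminal.

Good colorings of $G_1$ and $G_2$ give $a$ and $b$ different colors, so we may assume that they agree on $C$. Within each color, the contracted terminals have exactly one neighbor. Thus every terminal of $G$ is joined to $a$ in the color of $a$, and to $b$ in the color of $b$, by paths that avoid the contracted terminals. The combined coloring is good.

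If all components of $G-C$ that meet $T$ are single vertices, it suffices to color $a$ and $b$ differently. Hence we may assume the following:

$$\text{For each separator $C$ of size two, $G-C$ has exactly two components, one of which is a terminal } t_C.\tag{3}$$

Let $\Gamma$ be the graph on $W$ whose edges are the separators of size two. It has no isolated vertex. It is bipartite, since an odd cycle of $\Gamma$ and the terminals $t_C$ of its edges would form an odd $T$-ring.

Call the $\Gamma$-neighbors of a vertex its *partners*. Call $v\in W$ *removable* if it is not a cut vertex of $\Gamma$. Each component of $\Gamma$ has a removable vertex. Define

$$X_v:=\{v\}\cup\{t_C\mid v\in C\in E(\Gamma)\}.$$

If $v$ is removable, then every proper 2-coloring of $\Gamma-v$ gives all partners of $v$ the same color.

*Step 3: Deleting $X_v$.* Let $v$ be removable, and put $G':=G-X_v$ and $T':=T\setminus X_v$. Suppose that $v$ has a neighbor in $T'$, or that $N(X_v)$ is a separator of $G'$. We construct a good coloring.

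First, $|T'|\ge2$. Otherwise, $T'$ consists of one neighbor of $v$. Then all edges of $\Gamma$ contain $v$. Since $v$ is removable, there is only one such edge, and $|T|=2$.

Second, $G'$ has no separator $C$ with $|C|\le1$. The terminals in $X_v$ have degree one in $G-v$, so $C\cup\{v\}$ would separate two terminals of $T'$ in $G$. It would thus be an edge of $\Gamma$ at $v$, which contradicts (3).

Take a good coloring of $G'$. We may assume that each vertex of $W\setminus\{v\}$ is joined to $T'$ within its own color. Indeed, each such vertex $w$ has a neighbor in $T'$, except possibly when $\{v,w\}$ is a component of $\Gamma$. In that case $w$ has a neighbor in $G'$ by (1). If none of these neighbors is a terminal or has the color of $w$, we change the color of $w$. The coloring stays good.

Since $|T'|\ge2$, the edges of $\Gamma-v$ are separators of $G'$. Thus all partners of $v$ have one color, say 1. Give $v$ color 2. The terminals of $X_v$ are joined to $T'$ in color 1 through the partners of $v$.

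They are joined to $T'$ in color 2 through $v$. This is clear if $v$ has a neighbor in $T'$. Otherwise the separator $N(X_v)$ of $G'$ contains a vertex of color 2. This vertex is not a partner of $v$, so it is adjacent to $v$.

Hence we may assume the following:

$$\text{For each removable $v$, we have $N(X_v)\subseteq W$, and $T\setminus X_v$ lies in one component of $G-N[X_v]$.}\tag{4}$$

**Claim 1.** *Let $C$ be an inclusion-minimal separator that contains no edge of $\Gamma$. Let $v\in C$ be removable, and let $v'$ be a partner of $v$. Then $N(v')\subseteq N[X_v]\cup C$.*

*Proof.* Let $t:=t_{\{v,v'\}}$. Since $v'\notin C$, one component $A$ of $G-C$ contains both $t$ and $v'$. Let $U\ne A$ be a component that meets $T$.

The set $U$ contains a terminal outside $X_v$. To see this, suppose that it contains $t_{\{v,v''\}}$. Then $v''\in U$ and $v''\ne v'$. Because $v$ is removable, $v''$ lies on an edge of $\Gamma-v$. The terminal of this edge is in $U\setminus X_v$.

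Suppose that $v'$ has a neighbor $w\notin N[X_v]\cup C$. Let $Z$ be the component of $G-(N[X_v]\cup C)$ that contains $w$. Then $Z\subseteq A$. Moreover, $Z$ contains a terminal. Either $w$ is one, or we take the terminal of an edge of $\Gamma$ at $w$. The latter is not in $X_v$ because $w\notin N[X_v]$, and it is not in $N(X_v)\cup C\subseteq W$.

By (4), there is a path from $Z$ to $U$ in $G-N[X_v]$. It leaves $Z$ at a vertex $s\in C\setminus N[X_v]$. The sets $\{t\}$, $Z$, and $U$ are pairwise anticomplete, each contains a terminal, and none contains $v$, $v'$, or $s$. Their neighbors in $\{v,v',s\}$ are

$$\{v,v'\},\qquad\{v',s\},\qquad\{s,v\},$$

respectively. For $U$ this follows from (1) and $v'\in A$. We have found a $T$-ring of order three, a contradiction. □

(Proof of Lemma 4 continued.) *Step 4: Contracting $X_v$.* Choose a removable vertex $v$ in a largest component of $\Gamma$. Contract $X_v$ and take a good coloring of the resulting graph. It is proper on $\Gamma-v$. Give $v$ the color opposite to that of its partners. We show that this coloring of $G$ is good.

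Suppose that $C$ is an inclusion-minimal monochromatic separator. Then $v\in C$, since otherwise $C$ would be a separator of the contracted graph. Also, $C$ contains no edge of $\Gamma$, so $|C|\ge3$.

By Claim 1 and (4), no partner of $v$ is adjacent to a terminal outside $X_v$. Thus all partners of $v$ have degree one in $\Gamma$. As $v$ is removable, its component is a single edge. By the choice of $v$, the graph $\Gamma$ is a perfect matching. In particular, every $u\in W$ is removable. Write $u'$ for its partner and $t_u$ for their common terminal, so that $X_u=\{u,t_u\}$.

No $w\in W$ is adjacent to both $u$ and $u'$. Otherwise $t_u$ would be isolated in $G-N[X_w]$, which contradicts (4) and $|T|\ge3$. Therefore Claim 1 gives $N(u')\subseteq C\cup\{t_u\}$ for every $u\in C$. It follows that $X_{u'}$ is a component of $G-C$, and $N(X_{u'})=C$ by (1).

Now take distinct $u_1,u_2,u_3\in C$. Then $X_{u_2'}$ and $X_{u_3'}$ are different components of $G-N[X_{u_1'}]$, and both contain a terminal. This contradicts (4). □

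Terminals of lower connectivity are easily included.

**Corollary 5.** *Let $G$ have no odd $T$-ring, let $r\in T$, and let $c\equiv1$. There are two connected sets that contain $r$ and respect $c$ such that each terminal $t$ lies in at least $\min\{2,\kappa(r,t)\}$ of them.*

*Proof.* Let $T_2:=\{t\in T\mid\kappa(r,t)\ge2\}$. For $t\in T_2$ there are two $r$–$t$ paths that share no vertex of $W$. Every terminal on these paths belongs to $T_2$. Hence Lemma 4 applies to $G-(T\setminus T_2)$. It gives two connected sets that contain $T_2$ and respect $c$.

As long as some vertex outside both sets has a neighbor in one of them, add it to that set. In the end the two sets cover the component of $r$. □

### 2.2 Any number of rooted connected subgraphs

We now reach the main result of this article.

**Theorem 6.** *Let $G$ have no odd $T$-ring. Let $r\in T$, $c\in\mathbb Z^W_{\ge0}$, and $k\in\mathbb Z_{\ge0}$. There are $k$ connected sets that contain $r$ and respect $c$ such that each terminal $t$ lies in at least $\min\{k,\kappa(r,t)\}$ of them.*

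*Proof.* Contract the components of $G[T]$, and replace each $v\in W$ by $c(v)$ copies. By Lemma 2, we may thus assume that $T$ is independent and $c\equiv1$.

Let $F$ be obtained from $G[W]$ by turning $K_t:=N(t)$ into a clique for every terminal $t$. For $t\ne r$, the maximum number of disjoint $K_t$–$K_r$ paths in $F$ is $\kappa(r,t)$. Put $d(t):=\min\{k,\kappa(r,t)\}$.

A *system* is a list of pairwise disjoint sets $S_1,\dots,S_k\subseteq W$, each of which is empty, or is connected in $F$ and meets $K_r$. Adding $r$ and all adjacent terminals turns each $S_l$ into a connected set of $G$. So it suffices to find a system in which at least $d(t)$ sets meet $K_t$, for every $t\ne r$.

Process the terminals $t\ne r$ in non-increasing order of $d$. Suppose that a system satisfies all terminals before $t$, and that exactly $m<d(t)$ of its sets meet $K_t$. We construct a system that still satisfies the earlier terminals and in which at least $m+1$ sets meet $K_t$. Call the cliques of the earlier terminals *old*.

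For each non-empty $S_l$, take a spanning tree of $F[S_l]$ rooted at a vertex of $K_r$. Repeatedly delete childless vertices that lie in no old clique. Let $R_l$ be the remaining, possibly empty, tree, and put $R_l:=\emptyset$ if $S_l=\emptyset$. Then $R_l$ meets the same old cliques as $S_l$. Define

$$Z:=K_r\cup R_1\cup\dots\cup R_k.$$

Each of the $m$ sets that meet $K_t$ contains a $K_t$–$Z$ path, and no tree contains the ends of two of these paths. Since $K_r\subseteq Z$ and $\kappa(r,t)>m$, property (M) applies. It gives $m+1$ disjoint $K_t$–$Z$ paths such that at most one tree contains two ends, and every other tree contains at most one.

A path whose end lies in no tree ends in the clique $K_r$. Its union with any $R_l$ is therefore connected and meets $K_r$.

If no tree contains two ends, assign the paths to distinct indices, such that a path ending in $R_l$ receives index $l$. This is possible because $m+1\le k$. Adding each path to the tree of its index gives the required system.

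Now suppose that paths $P$ and $P'$ end in vertices $u$ and $u'$ of $R_j$. We may assume that $u'$ is not a descendant of $u$. Let $w$ be a childless descendant of $u$, possibly $u$ itself. It lies in an old clique $K_{t'}$. At least $d(t')\ge d(t)\ge m+1$ trees meet $K_{t'}$, while at most $m$ trees contain an end. Choose a tree $R_i$ that meets $K_{t'}$ and contains no end, and put

$$W':=R_i\cup R_j\cup P\cup P'.$$

The graph $F[W']$ contains two disjoint paths from $K_t$ to $K_r$. The first follows $P'$ and ascends from $u'$ to the root of $R_j$. The second follows $P$, descends from $u$ to $w$, moves inside $K_{t'}$ to $R_i$, and ascends to the root of $R_i$.

Apply Corollary 5 to $G[T\cup W']$, and use the intersections of its two sets with $W'$ as the new $S_i$ and $S_j$. Both meet $K_t$. An old clique that is met by $q$ of the trees $R_i,R_j$ has $q$ disjoint paths to $K_r$ in $F[W']$. So it is met by at least $q$ of the two new sets.

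Finally, assign the other $m-1\le k-2$ paths to distinct indices outside $\{i,j\}$, as in the first case. The resulting system has the required properties. □

### 2.3 Steiner trees

Say that $(G,T)$ has the *Menger property* if the following holds for all $c\in\mathbb Z^W_{\ge0}$ and $k\in\mathbb Z_{\ge0}$: there are $k$ Steiner trees that respect $c$ if and only if $c(C)\ge k$ for every separator $C$.

**Theorem 7.** *The following statements hold.*

1. *The pair $(H,T\cap V(H))$ has the Menger property for every induced subgraph $H$ of $G$ that meets $T$ if and only if $G$ has no odd $T$-ring.*
2. *The pair $(G,T)$ has the Menger property for every terminal set $T$ if and only if $G$ has no odd ring.*

*Proof.* Every Steiner tree meets every separator, so the capacity condition is necessary for a packing. In the absence of odd $T$-rings it is sufficient by Theorem 6.

Conversely, let $H$ be induced by an odd $T$-ring of order $\ell$. Give capacity 1 to the joints and capacity 2 to the other non-terminals of $H$. By Lemma 1, every separator of $H$ has capacity at least 2, but two Steiner trees would need $\ell+1$ joints. For the second statement, take the union of the links of an odd ring as $T$, and give capacity 0 to all vertices outside the ring. □

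By the examples in Section 1.3, the first statement contains both Menger's theorem and Berge's theorem.

## 3 Decompositions into non-rooted connected subgraphs

In this section no vertex is required to lie in all sets. For $x\in\mathbb Z^V_{\ge0}$, let $\gamma(x)$ be the minimum size of a family of connected sets in which each vertex $v$ occurs exactly $x(v)$ times.

### 3.1 A min–max formula

Let $\mathcal D$ be a tree decomposition of $G$ with bags $B_i$. The sets $B_i\cap B_j$, for the edges $ij$ of its tree, are its *adhesions*. With $\max\emptyset:=0$, define for $x\in\mathbb R^V_{\ge0}$

$$\operatorname{val}(\mathcal D,x):=\sum_i\max_{v\in B_i}x(v)-\sum_{ij}x(B_i\cap B_j).$$

If a connected set meets $q$ bags, then it meets $q-1$ adhesions. Its incidence vector thus has value at most 1. Since $\operatorname{val}$ is subadditive in $x$, all integer vectors $x\ge0$ satisfy

$$\gamma(x)\ge\operatorname{val}(\mathcal D,x).\tag{5}$$

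**Lemma 8.** *Let $x\in\mathbb R_{\ge0}^V$ attain its maximum at $r$. Suppose that $x(C)\ge x(v)$ whenever $C\subseteq V\setminus\{r,v\}$ separates $r$ from $v$. Then $\operatorname{val}(\mathcal D,x)\le x(r)$ for all $\mathcal D$.*

*Proof.* Root $\mathcal D$ at a bag that contains $r$. Let $B$ be another bag, let $C$ be the adhesion to its parent, and let $v\in B$. Then $C$ contains $v$, contains $r$, or separates them. In each case $x(v)\le x(C)$. Summing over the bags proves the lemma. □

The next lemma constructs a family and a tree decomposition at the same time.

**Lemma 9.** *Let $T$ be independent, and let $G$ have no odd $T$-ring. Let $c\in\mathbb Z^W_{\ge0}$ and $d\in\mathbb Z^T_{\ge0}$. Then there exist*

- *a family $\mathcal S$ of connected sets that respects $c$ and covers each terminal $t$ at least $d(t)$ times, and*
- *a tree decomposition with all adhesions in $W$, together with a terminal $t_i\in B_i$ for each bag,*

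*such that*

$$|\mathcal S|\le\sum_i d(t_i)-\sum_{ij}c(B_i\cap B_j).\tag{6}$$

*Proof.* Fix any terminal $r$ of maximum demand $d(r)$ as the root. Call a terminal $t$ *deficient* if $d(t)>\kappa(r,t)$. We use induction on the number of deficient terminals and prove two additional properties:

(a) Each $t_i$ is the root or is deficient.

(b) Each non-deficient terminal $u\ne r$ lies in at least $d(u)$ members of $\mathcal S$ that meet $W$.

If no terminal is deficient, apply Theorem 6 with $k=d(r)$, and take the single bag $V$ with the terminal $r$.

Otherwise, let $t$ be a deficient terminal of maximum demand. Let $C\subseteq W$ be inclusion-minimal among the sets of capacity $\kappa(r,t)$ that separate $r$ from $t$. The components $A\ni r$ and $U\ni t$ of $G-C$ satisfy $N(A)=N(U)=C$. We define two instances:

- $G_1$ arises from $G$ by contracting $U$ into a terminal $\bar t$ of demand $c(C)$. Its root is $r$.
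- $G_2$ arises from $G[U\cup C\cup A]$ by contracting $A$ into a terminal $\bar r$ of demand $c(C)$. Its root is $t$.

Both roots have maximum demand. Indeed, $c(C)<d(t)\le d(r)$, and any terminal in $U$ with demand above $d(t)$ would be deficient in $G$.

Contraction does not decrease $\kappa$. So $\bar t$ is not deficient in $G_1$, and no other terminal becomes deficient there. In $G_2$, with connectivities denoted by $\kappa_2$, every terminal $u\in U$ satisfies $\kappa_2(\bar r,u)\ge\kappa(r,u)$. Thus $\bar r$ is not deficient, and (2) gives

$$\kappa_2(t,u)\ge\min\{c(C),\kappa(r,u)\}=\kappa(r,u).$$

So no terminal becomes deficient in $G_2$ either. Both instances have fewer deficient terminals than $G$. Let $\mathcal S_1$ and $\mathcal S_2$ be their families.

By (b), at least $c(C)$ members of $\mathcal S_1$ meet $N(\bar t)=C$. Because $\mathcal S_1$ respects $c$, each member contains at most one vertex of $C$, and each $v\in C$ lies in exactly $c(v)$ members. The same holds for $\mathcal S_2$.

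Delete $\bar t$ and $\bar r$ from all members and discard empty sets. The remaining sets are connected. For each $v\in C$, match the members of $\mathcal S_1$ that contain $v$ with those of $\mathcal S_2$, and unite each pair. The resulting family $\mathcal S$ respects $c$, covers all demands, and satisfies (b). Moreover,

$$|\mathcal S|\le|\mathcal S_1|+|\mathcal S_2|-c(C).$$

In the two tree decompositions, each of $\bar t$ and $\bar r$ lies in exactly one bag, and this bag contains $C$. Delete these two terminals and join their bags by a tree edge. This gives a tree decomposition of $G$ with the one new adhesion $C$. By (a), neither $\bar t$ nor $\bar r$ was a chosen terminal. Hence (6) and (a) hold for $G$. □

**Theorem 10.** *A graph $G$ has no odd ring if and only if*

$$\gamma(x)=\max_{\mathcal D}\operatorname{val}(\mathcal D,x)\qquad\text{for all }x\in\mathbb Z^V_{\ge0}.\tag{7}$$

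*In this case the maximum is attained by a tree decomposition with at most $n$ bags.*

*Proof.* Let $G$ have no odd ring. Attach a pendant terminal $v^+$ to each $v\in V$, so that $W=V$. This creates no odd $T$-ring, since removing the pendant vertices from its links would leave an odd ring of $G$. Apply Lemma 9 with $c(v):=d(v^+):=x(v)$.

Intersect all members of $\mathcal S$ that meet $V$ with $V$. Each $v$ lies in some number $m_v\le x(v)$ of these sets. The family $\mathcal S$ also contains at least $x(v)-m_v$ copies of $\{v^+\}$. Replace them by exactly $x(v)-m_v$ copies of $\{v\}$. This shows $\gamma(x)\le|\mathcal S|$.

Each $v^+$ lies in only one bag, and this bag contains $v$. Deleting the pendant vertices thus gives a tree decomposition $\mathcal D$ of $G$ with at most $n$ bags. By (6), $|\mathcal S|\le\operatorname{val}(\mathcal D,x)$. Together with (5), this proves (7).

Conversely, given an odd ring, let $x^*$ be 2 on the links, 1 on the joints, and 0 elsewhere. Lemma 1 gives $\gamma(x^*)\ge3$. It also shows that $x^*$ satisfies the assumption of Lemma 8 for any $r$ in a link. So the right-hand side of (7) is at most 2. □

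### 3.2 Node and edge based formulations

The *connected subgraph polytope* $\mathcal P(G)$ is the convex hull of 0 and the incidence vectors of all connected sets. It has the *integer decomposition property* if, for every positive integer $k$, each integer point of $k\mathcal P(G)$ is a sum of $k$ integer points of $\mathcal P(G)$.

We consider three linear relaxations. The first two are those of the formulations $RNCut$ and $ESA$ studied by Rehfeldt et al. [2020].

**Formulation 1.** *Rooted separator relaxation.* For $r\in V$, let $\mathcal N_r(G)$ be the set of all $x\in[0,1]^V$ with $x(r)=1$ and

$$x(C)\ge x(v)\qquad\text{whenever } C\subseteq V\setminus\{r,v\}\text{ separates $r$ from $v$}.$$

**Formulation 2.** *Arborescence relaxation.* Replace each edge by two opposite arcs, and add a node $\rho$ with an arc to every vertex. Let $\mathcal E(G)$ be the set of all $x\in[0,1]^V$ for which there are arc values $y\ge0$ with

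$$y(\delta^+(\rho))\le1,\qquad y(\delta^-(v))=x(v),\qquad y(\delta^-(U))\ge x(v)\qquad\text{for all }v\in U\subseteq V.$$

Here $\delta^-$ and $\delta^+$ denote the sets of entering and leaving arcs.

**Formulation 3.** *Tree decomposition relaxation.* Let $\mathcal T(G)$ be the set of all $x\in\mathbb R^V_{\ge0}$ with

$$\operatorname{val}(\mathcal D,x)\le1\qquad\text{for all tree decompositions $\mathcal D$ with at most $n$ bags}.$$

Each choice of one vertex per bag gives a linear inequality, so $\mathcal T(G)$ is a rational polytope. These inequalities are closely related to those of Moura et al. [2025].

For every graph it holds that

$$\mathcal P(G)\subseteq\mathcal E(G)\subseteq\mathcal T(G),\qquad\mathcal N_r(G)\subseteq\mathcal T(G).\tag{8}$$

The first inclusion is clear, and the last follows from Lemma 8. For the second one, note that the arcs inside a bag $B$ have total value $x(B)-y(\delta^-(B))\le x(B)-\max_{v\in B}x(v)$. The arcs inside $V$ have total value at least $x(V)-1$, and each of them lies inside a bag. The inclusion now follows from $\sum_i x(B_i)-x(V)=\sum_{ij}x(B_i\cap B_j)$.

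**Corollary 11.** *If $G$ has no odd ring, then $\mathcal P(G)$ has the integer decomposition property, and*

$$\mathcal P(G)=\mathcal E(G)=\mathcal T(G),\qquad\mathcal N_r(G)=\{x\in\mathcal P(G)\mid x(r)=1\}\quad\text{for all }r\in V.$$

*If $G$ has an odd ring, then $\mathcal T(G)\ne\mathcal P(G)$, and $\mathcal N_r(G)\not\subseteq\mathcal P(G)$ for some $r$.*

*Proof.* Let $G$ have no odd ring. By Theorem 10, every integer point of $k\mathcal T(G)$ is a sum of at most $k$ incidence vectors of connected sets. Hence all rational points of $\mathcal T(G)$ lie in $\mathcal P(G)$. The first part now follows from (8), because every connected set that contains $r$ is feasible for Formulation 1.

For the second part, take $x^*$ from the proof of Theorem 10 and $r$ in a link. By Lemma 1, the point $x^*/2$ lies in $\mathcal N_r(G)\subseteq\mathcal T(G)$, but not in $\mathcal P(G)$. □

### 3.3 Comparison of the formulations

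The arborescence relaxation can be exact in the presence of an odd ring. The cycle of length six is an example, by the theorem of Rehfeldt et al. [2020] for independence number three. The next result shows that this advantage over the node based relaxations always involves a ring of order three.

**Theorem 12.** *Let $G$ have no ring of order three. Then $\mathcal E(G)=\mathcal P(G)$ if and only if $G$ has no odd ring.*

*Proof.* One direction is Corollary 11. For the other one, take a reduced odd ring of minimum order $\ell=2h+1$, where $h\ge2$. Let $H$ be the subgraph that it induces. Points of $\mathcal E(H)$ extend by zeros to points of $\mathcal E(G)$, so we may assume $G=H$.

Since $h$ and $\ell$ are coprime, we can label the joints $u_0,\dots,u_{\ell-1}$ such that the links are the interiors of paths $P_m$ from $u_m$ to $u_{m+h}$. Indices are taken modulo $\ell$. Define

$$I_m:=\{u_m,\dots,u_{m+h-1}\},\qquad Z_m:=I_m\cup I_{m+1}.$$

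**Claim 2.** *Each $I_m$ is a connected set.*

*Proof.* Delete the interior of $P_0$, and let $T$ be the union of the other links. There is no odd $T$-ring. By minimality it would use all $\ell$ joints, so its links would lie in $T$, but the components of $G[T]$ connect only $\ell-1$ pairs of joints. Also, no single joint $s$ is a separator, since otherwise $u_0,s,u_h$ would be the joints of a ring of order three in $G$.

By Lemma 4 there is a good coloring. Its colors alternate along the remaining path of joints, so one color class is $I_{h+1}$. Each remaining link is adjacent to exactly one vertex of this class. Thus $I_{h+1}$ is connected. The claim follows by symmetry. □

(Proof of Theorem 12 continued.) Let $S_m$ be the union of $Z_m$ and all links. Since $h\ge2$, the sets $I_m$ and $I_{m+1}$ intersect. Hence $Z_m$ is connected and contains a $u_m$–$u_{m+h}$ path with an interior vertex. Together with $P_m$, this path forms a cycle $O_m$ in $G[S_m]$. Each $P_j$ has an end in $Z_m$, so $S_m$ is connected.

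We use the undirected form of the arborescence relaxation, see Goemans and Myung [1993]. Let $x\in[0,1]^V$ with $x(r)=1$ for some $r$, and let $z\in\mathbb R^E_{\ge0}$ satisfy

$$z(E)=x(V)-1,\qquad z(E[U])\le x(U)-x(u)\quad\text{for all }u\in U\subseteq V.\tag{9}$$

Then $x\in\mathcal E(G)$. Indeed, $z(E[U])\le x(U\setminus\{r\})$ for all $U$. By Hall's theorem, $z$ can be split among the arcs such that each $v\ne r$ receives $x(v)$ and $r$ receives 0. Setting $y((\rho,r)):=1$ gives $y(\delta^-(U))=x(U)-z(E[U])$ for all $U$.

Let $(\bar x,\bar z)$ be the average of the vertex and edge incidence vectors of all spanning trees of all graphs $G[S_m]$. It satisfies (9).

**Claim 3.** *At $(\bar x,\bar z)$, all inequalities in (9) with $2\le|U|<n$ are strict.*

*Proof.* Suppose that the inequality for $u\in U$ is tight, where $|U|\ge2$. Then it is tight for each of the trees. In other words, $U$ induces a subtree in each tree that contains $u$, and it misses all other trees.

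For a joint and any other vertex, some $S_m$ contains the latter but not the former. So $u$ lies in a link, and hence in all trees. Every path of $G[S_m]$ extends to a spanning tree. Therefore:

$$\text{Every path of $G[S_m]$ with both endpoints in $U$ lies in $U$.}\tag{10}$$

Say that $u$ is in the interior of $P_0$. By (10), $u$ has a neighbor in $U$. Thus $U$ contains two vertices of the cycle $O_0$, and (10) gives $P_0\subseteq U$. We show that this implies $P_1\subseteq U$. Repeating the argument then yields $U=V$.

Suppose that $v=u_j\in Z_0\setminus U$. The only set $I_m$ that contains neither $u_0$ nor $u_h$ is $I_{h+1}$, which is disjoint from $Z_0$. Thus every $I_m$ that contains $v$ meets $U$. For each such $m$, let $g_m$ be the first vertex in $U$ on a path from $v$ to $U$ in $G[I_m]$.

If $v\in I_m\cap I_{m+1}$, then $g_m=g_{m+1}$. Otherwise $G[S_m]$ would contain a $g_m$–$g_{m+1}$ path with non-empty interior outside $U$, contrary to (10). Consequently,

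$$g_{j-h+1}=g_j\in I_{j-h+1}\cap I_j=\{v\},$$

which contradicts $v\notin U$. So $Z_0\subseteq U$. The cycle $O_1$ contains $u_1$ and a vertex of $\{u_2,\dots,u_h\}$. By (10), it lies in $U$, and so does $P_1$. □

(Proof of Theorem 12 continued.) Decrease $\bar x$ at one joint, and $\bar z$ at one edge of positive value, by the same small $\varepsilon>0$. By Claim 3, the new point still satisfies (9). The inequalities for $|U|=1$ are trivial, and those for $U=V$ follow from the equation.

We obtain a point of $\mathcal E(G)$ that equals 1 on all links and has total value $h+1-\varepsilon$ on the joints. By Lemma 1, it is not in $\mathcal P(G)$. □

## 4 Algorithms

The proofs of Section 2 are constructive. To use them, one does not need to know whether the input contains an odd ring.

**Proposition 13.** *There is a polynomial algorithm with the following behavior. Given any graph and an independent set $T$ of at least two terminals, it returns either an odd $T$-ring, or a separator $C$ together with $|C|$ element-disjoint Steiner trees.*

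*Proof.* Consider first the proof of Lemma 4. The conditions of Steps 1 to 3 can be tested in polynomial time. Only Step 2 makes two recursive calls. The two graphs have $n_1,n_2\ge5$ vertices with $(n_1-4)+(n_2-4)=n-4$. Hence the recursion has $O(n)$ leaves and depth at most $n$.

A ring returned by a recursive call is transferred to $G$ as in Lemma 2. An odd cycle of $\Gamma$ gives a ring directly. If the coloring from Step 4 is not good, we shrink a color class to an inclusion-minimal separator. The argument of Step 4 shows that the conclusion of Claim 1 fails at one of its removable vertices. The proof of the claim then yields a ring.

Now compute a minimum separator $C$, and run the proof of Theorem 6 with $k=|C|\le n$. There are at most $k|T|$ improvement steps. Each needs one path augmentation and at most one call of the procedure above. □

The flow version of Formulation 2 has polynomial size, see Rehfeldt et al. [2020]. By Corollary 11, the MWCSP, its rooted variant, and the node-weighted Steiner tree problem can therefore be solved in polynomial time on graphs without odd rings.

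## 5 Conclusion

Odd rings are the only obstruction to Menger's theorem for Steiner trees with node capacities. If they are absent, the separator conditions guarantee an integer packing, and the connected subgraph polytope has the integer decomposition property. For graphs with no ring of order three, the same obstruction decides whether the arborescence formulation is exact.

Two questions remain open. We have not characterized the exactness of the arborescence formulation among graphs that contain a ring of order three. In particular, our results do not imply the theorem of Rehfeldt et al. [2020] for independence number three. We also do not know whether odd rings can be detected in polynomial time, since the algorithm of Proposition 13 may return a packing even if one is present.
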